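# A Nuclear-Norm Converse for Coded Computation with Few Memristor Reads

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank factorization reduces the effect of write noise on vector–matrix multiplication (VMM) with memristor crossbars. We ask whether nonlinear coding can do substantially better, and prove a converse that allows arbitrary encoding of the matrix, adaptive input voltages, and arbitrary decoding. We assume Gaussian inputs, Gaussian write noise that the writer does not observe, a fixed signal-to-noise ratio, and a fixed number of crossbar reads per product. For $n\times n$ matrices with prescribed singular values, stored only in the crossbars, the minimax mean squared error is $\Theta(\|\mathbf A\|_*^2/n)$, provided that a constant fraction of the nuclear norm $\|\mathbf A\|_*$ lies beyond the largest $2\lceil\ln n\rceil$ singular values. A rescaled two-step factorization attains this order. For singular values of order $n/i$ and rank polynomial in $n$, the optimal error is therefore $\Theta(n\log^2 n)$. The logarithmic threshold is sharp: for equal singular values and at least three reads, the gain from coding is bounded exactly when the rank is $\Omega(\log n)$.

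## 1. Introduction

In-memory computing saves energy by leaving a matrix where it is stored. A memristor crossbar holds $n^2$ coefficients, yet one VMM needs only $n$ input conversions and $n$ output conversions. We call this operation a *read*. The advantage of a crossbar depends on using few reads per product.

The stored coefficients are corrupted when they are written. Lu, Frey, Draper and Zhu [1] reduce the resulting error by factoring a low-rank approximation of the matrix and averaging copies of the two factors. For singular values of order $n/i$ and rank of order $n^\alpha$, they improve the error from $\mathcal O(n^2)$ to $\mathcal O(\max\{n^{3/2},n^{2-\alpha}\})$. They add conductance scaling in [2]. Other linear representations, such as bit slicing, are optimized in [3, 4]. Each of these results concerns a particular family of schemes.

There are reasons to expect much more from coding. Error-correcting codes can protect crossbar outputs [5], and lattice codes can outperform repetition when a sum is computed over a Gaussian channel [6]. Moreover, a crossbar can reliably store $\Omega(n^2)$ bits, which describe a rank-$r$ matrix with relative error $e^{-\Omega(n/r)}$ when $r\ll n$. Storage capacity thus permits an exponential gain, although recovering these bits row by row takes $n$ reads.

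To our knowledge, existing lower bounds do not decide whether such a gain is possible with few reads. The nuclear-norm bound of [7] concerns dithered scalar quantization after linear preprocessing. Matrix–vector query bounds such as [8] assume that the target matrix itself is queried, whereas a coded scheme may store any function of it.

In this paper, we prove a lower bound for arbitrary coded schemes with Gaussian inputs and unobserved Gaussian write noise. For a fixed signal-to-noise ratio (SNR) and a fixed number of reads, every scheme has worst-case error at least a constant times

$$
\frac1n\Big(\sum_{i\ge 2\lceil\ln n\rceil}\sigma_i\Big)^2,
$$

where $\sigma_i$ are the singular values. This holds even if the scheme may choose its reads among $2^n$ crossbars. A rescaled version of the scheme in [1] achieves $\mathcal O((\sum_i\sigma_i)^2/n)$ with two reads and at most $n^2$ memristors. Hence coding cannot improve the order of the error unless the first $\mathcal O(\log n)$ singular values dominate. We also give a coded scheme that does improve the order at ranks $o(\log n)$. The constants in the converse are explicit but far from sharp.

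The proof draws on communication complexity. Testing a low-rank kernel against a function without low frequencies is the idea behind the lower bounds of Razborov [9] and Sherstov [10]. Treating the two directions of communication separately follows [11]. Our partition lemma is a subspace version of the density-restoring partition of [12], and our test function uses the elementary uncertainty estimate of [13]. The two ingredients specific to the present problem are a polynomial model of a noisy read and a test function that produces the nuclear norm.

## 2. System Model

### 2.1. Noisy VMM on memristor crossbars

Bold lowercase letters denote row vectors, and $n\ge2$. The desired output is

$$
\mathbf c=\mathbf b\mathbf A,\qquad \mathbf b\sim\mathcal N(\mathbf 0,\mathbf I_n).
$$

Fix $\sigma_1\ge\dots\ge\sigma_r>0$ with $r\le n$, and let $\boldsymbol\Sigma=\mathsf{diag}(\sigma_1,\dots,\sigma_r)$. Let $\mathcal U$ be the set of $n\times r$ matrices with orthonormal columns. The target belongs to

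$$
\mathcal A(\boldsymbol\Sigma)=\{\mathbf U\boldsymbol\Sigma\mathbf V^{\mathsf T}:\mathbf U,\mathbf V\in\mathcal U\},
$$

and its nuclear norm is $\|\mathbf A\|_*=\sum_i\sigma_i$.

A crossbar programmed to $\mathbf W\in\mathbb R^{n\times n}$ stores $\mathbf W+\mathbf E$. The entries of $\mathbf E$ are independent $\mathcal N(0,1)$ variables and remain fixed after writing. Signed coefficients are allowed, as with differential pairs of memristors. We impose the total magnitude constraint

$$
\|\mathbf W\|_{\mathsf F}^2\le n^2s, \tag{1}
$$

where $s>0$ is the SNR. In the notation of [1], $s=\rho/(r_{\mathrm T}^2\sigma_e^2)$. Taking unit input and noise variances is only a normalization.

### 2.2. Coded computation schemes

A *$T$-read scheme* consists of a writer and a reader.

- The writer maps $\mathbf A$ to matrices $\mathbf W_1,\dots,\mathbf W_J$, each satisfying (1), where $J\le 2^n$ is fixed by the scheme. They are written with independent noise matrices $\mathbf E_j$.
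- At step $t=1,\dots,T$, the reader chooses an index $j_t$ and a vector $\mathbf v_t\in\mathbb R^n$ as functions of $\mathbf b$ and the earlier responses. It observes $\mathbf y_t=\mathbf v_t(\mathbf W_{j_t}+\mathbf E_{j_t})$.
- The reader outputs a function $\hat{\mathbf c}$ of $\mathbf b$ and $\mathbf y=(\mathbf y_1,\dots,\mathbf y_T)$.

All maps are arbitrary measurable functions, evaluated with unlimited precision. They may depend on $\boldsymbol\Sigma$ and on shared randomness independent of the target, input and noise. The minimax error is

$$
\mathcal E_T^\star=\inf_{\text{schemes}}\ \sup_{\mathbf A\in\mathcal A(\boldsymbol\Sigma)}\mathbb E\|\hat{\mathbf c}-\mathbf b\mathbf A\|^2 .
$$

Smaller arrays are included by padding. In particular, the copies of each factor in [1] together form one array. Any fixed number of reads of arrays of side $\mathcal O(n)$ is included by tiling, which changes $T$ and $s$ by constant factors.

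The writer does not observe the noise, so closed-loop programming such as [14] is outside the model. The reader keeps no information about the singular vectors or the noise between products.

## 3. Rescaled Two-Step Computation Scheme

We use the factorization of [1] with a common gain, a simple form of the conductance scaling studied in [2]. Let $k=\min\{r,\lfloor n/2\rfloor\}$. From the leading $k$ singular components, form

$$
\mathbf L=\mathbf U_k\boldsymbol\Sigma_k^{1/2},\qquad
\mathbf R=\boldsymbol\Sigma_k^{1/2}\mathbf V_k^{\mathsf T},\qquad
\gamma^2=\frac{n^2s}{2\,\mathsf{Tr}(\boldsymbol\Sigma_k)}.
$$

The writer programs $\gamma\mathbf L$ and $\gamma\mathbf R$. The reader applies them in series and returns

$$
\hat{\mathbf c}=\gamma^{-2}\,\mathbf b(\gamma\mathbf L+\mathbf E_1)(\gamma\mathbf R+\mathbf E_2). \tag{2}
$$

The two arrays together contain $2nk\le n^2$ memristors and have total squared magnitude $n^2s$. Thus they fit the budget of a single crossbar.

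## 4. General Error Analysis

We first evaluate (2) and then bound the error of every $T$-read scheme from below.

### 4.1. Error analysis for the two-step scheme

**Theorem 1.** *For every $\mathbf A\in\mathcal A(\boldsymbol\Sigma)$, the scheme (2) satisfies*

$$
\mathbb E\|\hat{\mathbf c}-\mathbf b\mathbf A\|^2\le 2\Big(1+\frac1s\Big)^2\frac{\|\mathbf A\|_*^2}{n}.
$$

*Proof.* As in [1, Theorem 3], the error is the sum of four uncorrelated terms:

$$
\mathbf b(\mathbf L\mathbf R-\mathbf A)+\gamma^{-1}\mathbf b\mathbf E_1\mathbf R+\gamma^{-1}\mathbf b\mathbf L\mathbf E_2+\gamma^{-2}\mathbf b\mathbf E_1\mathbf E_2 .
$$

Its mean squared norm is

$$
\sum_{i>k}\sigma_i^2+\frac{2n\,\mathsf{Tr}(\boldsymbol\Sigma_k)}{\gamma^2}+\frac{n^2k}{\gamma^4}. \tag{3}
$$

If $k<r$, then $\sigma_{k+1}\le\|\mathbf A\|_*/(k+1)\le2\|\mathbf A\|_*/n$. The first term is therefore at most $2\|\mathbf A\|_*^2/n$. The other two are at most $4\|\mathbf A\|_*^2/(ns)$ and $2\|\mathbf A\|_*^2/(ns^2)$. ∎

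### 4.2. Error analysis for arbitrary coded schemes

Fix an integer $h$ with $1\le h\le r/2$, and define

$$
w=n\sqrt{1+s},\qquad \Gamma=\big(3000\,T\sqrt{1+s}\big)^T,\qquad \nu_h=\sum_{i=2h}^r\sigma_i .
$$

The argument has three parts. Lemma 2 confines the likelihood of the responses, as a function of the input, to a space of dimension at most $\Gamma^n$. Lemma 3 isolates the few directions of $\mathbf U$ about which the responses reveal a great deal. Together they force the characteristic function of the error to be very small at high frequencies orthogonal to those directions. Lemma 4 shows that such an error cannot be concentrated near zero.

Let $\mathcal P$ be the space of real polynomials of degree at most $480Tw$, restricted to the unit sphere of $\mathbb R^n$. Its dimension satisfies

$$
d\le\binom{n+\lfloor480Tw\rfloor}{n}\le\big(e(1+480T\sqrt{1+s})\big)^n\le\big(1500\,T\sqrt{1+s}\big)^n. \tag{4}
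$$

**Lemma 2.** *For every $\mathbf W$ satisfying (1), there are probability densities $p_{\mathbf W}(\cdot\mid\mathbf v)$ on $\mathbb R^n$, indexed by unit vectors $\mathbf v$, such that:*

1. *$p_{\mathbf W}(\mathbf z\mid\cdot)\in\mathcal P$ for every $\mathbf z$;*
2. *$p_{\mathbf W}(\cdot\mid\mathbf v)$ is within total variation distance $1/(10T)$ of $\mathcal N(\mathbf v\mathbf W,\mathbf I_n)$;*
3. *$p_{\mathbf W}\le1$;*
4. *$\int\sup_{\mathbf v}p_{\mathbf W}(\mathbf z\mid\mathbf v)\,d\mathbf z\le d$.*

*Proof.* We approximate the square root of the Gaussian density. Put

$$
\psi(\mathbf z)=(2\pi)^{-n/4}e^{-\|\mathbf z\|^2/4},\qquad \psi_{\mathbf v}(\mathbf z)=\psi(\mathbf z-\mathbf v\mathbf W).
$$

Under the unitary Fourier transform, $\hat\psi$ is positive, $\hat\psi^2$ is the density of $\mathcal N(\mathbf 0,\mathbf I_n/4)$, and $\hat\psi_{\mathbf v}(\boldsymbol\zeta)=e^{-\mathrm i\mathbf v\mathbf W\boldsymbol\zeta^{\mathsf T}}\hat\psi(\boldsymbol\zeta)$.

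Set $\eta=1/(40T)$, $\Omega=w/\eta$ and $K=\lceil6\Omega\rceil$. Define $\phi_{\mathbf v}$ by

$$
\hat\phi_{\mathbf v}(\boldsymbol\zeta)=\frac{\mathbb 1\{\|\mathbf W\boldsymbol\zeta^{\mathsf T}\|\le\Omega\}}{1+\eta}\,\hat\psi(\boldsymbol\zeta)\sum_{l=0}^{K-1}\frac{(-\mathrm i\mathbf v\mathbf W\boldsymbol\zeta^{\mathsf T})^l}{l!}.
$$

By Markov's inequality, the excluded region has $\hat\psi^2$-mass at most $\|\mathbf W\|_{\mathsf F}^2/(4\Omega^2)\le\eta^2/4$. On the retained region, the Taylor remainder is at most

$$
\Omega^K/K!\le(e/6)^K\le1/K\le\eta/6 .
$$

Plancherel's theorem gives $\|(1+\eta)\phi_{\mathbf v}-\psi_{\mathbf v}\|_2\le\eta$. Hence $\|\phi_{\mathbf v}\|_2\le1$ and $\|\phi_{\mathbf v}-\psi_{\mathbf v}\|_2\le2\eta$. Define

$$
p_{\mathbf W}(\mathbf z\mid\mathbf v)=|\phi_{\mathbf v}(\mathbf z)|^2+\big(1-\|\phi_{\mathbf v}\|_2^2\big)\psi(\mathbf z)^2 .
$$

This is a probability density. It is a polynomial in $\mathbf v$ of degree at most $2(K-1)\le480Tw$, which proves property 1. The total variation distance in property 2 is

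$$
\int(\psi_{\mathbf v}^2-p_{\mathbf W})_+\le\big\|\psi_{\mathbf v}^2-|\phi_{\mathbf v}|^2\big\|_1\le2\|\psi_{\mathbf v}-\phi_{\mathbf v}\|_2\le4\eta .
$$

Since $|\hat\phi_{\mathbf v}|\le\hat\psi$, Fourier inversion gives $|\phi_{\mathbf v}|\le\psi(\mathbf 0)$. Thus $p_{\mathbf W}\le2(2\pi)^{-n/2}\le1$, which is property 3.

Finally, take a basis $P_1,\dots,P_d$ of $\mathcal P$, and unit vectors $\mathbf v^{(1)},\dots,\mathbf v^{(d)}$ maximizing $|\det[P_i(\mathbf v^{(j)})]|$. By Cramer's rule, the Lagrange interpolation functions for these points have magnitude at most one. Therefore $p_{\mathbf W}(\mathbf z\mid\mathbf v)\le\sum_jp_{\mathbf W}(\mathbf z\mid\mathbf v^{(j)})$. Integration proves property 4. ∎

Let $\mathsf H$ denote the uniform (Haar) probability measure on $\mathcal U$.

**Lemma 3.** *Let $\theta,\kappa\in(0,1)$ and $a,F>0$ satisfy*

$$
(a/F)^{n/2}<\theta\kappa^{1/h}. \tag{5}
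$$

*For every measure $\mu\le\mathsf H$, there are finitely many disjoint cells $\mathcal C\subseteq\mathcal U$ of positive mass whose union omits $\mu$-mass less than $\kappa$. Each cell has an associated subspace $Z\subseteq\mathbb R^r$, with $\dim Z<h$, such that*

$$
\mu\{\mathbf U\in\mathcal C:\boldsymbol\xi\mathbf U^{\mathsf T}\in B\}\le\theta\,\mu(\mathcal C) \tag{6}
$$

*for every $\boldsymbol\xi\perp Z$ with $\|\boldsymbol\xi\|\ge F$ and every ball $B\subset\mathbb R^n$ of radius $a$.*

*Proof.* A ball of radius $t<1$ covers at most a fraction $t^p$ of a $p$-dimensional unit sphere, for $p\ge1$. Indeed, the intersection lies in a cap of angle $\arcsin t$, and the substitution $\sin\varphi=t\sin\varphi'$ gives

$$
\int_0^{\arcsin t}\sin^{p-1}\varphi\,d\varphi\le t^p\int_0^{\pi/2}\sin^{p-1}\varphi'\,d\varphi' .
$$

Suppose that the set $\mathcal C_0$ not yet covered has mass at least $\kappa$. For $i=1,2,\dots$, test (6) on $\mathcal C_{i-1}$ with $Z=\mathsf{span}(\boldsymbol\xi_1,\dots,\boldsymbol\xi_{i-1})$. If it holds, take $\mathcal C_{i-1}$ as a cell. Otherwise, choose a violating pair $(\boldsymbol\xi_i,B_i)$ and put

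$$
\mathcal C_i=\{\mathbf U\in\mathcal C_{i-1}:\boldsymbol\xi_i\mathbf U^{\mathsf T}\in B_i\}.
$$

Then $\mu(\mathcal C_i)\ge\theta^i\kappa$.

The vectors $\boldsymbol\xi_i$ are orthogonal. Under $\mathsf H$, given the earlier images, $\boldsymbol\xi_i\mathbf U^{\mathsf T}$ is uniform on a sphere of radius at least $F$ and dimension $n-i$. For $i\le h$, this dimension is at least $n/2$. Reaching $\mathcal C_h$ would therefore imply

$$
\theta^h\kappa\le\mathsf H(\mathcal C_h)\le(a/F)^{hn/2},
$$

contrary to (5). So the procedure yields a cell with $\dim Z<h$ and mass at least $\theta^h\kappa$. Remove it and repeat. This ends after finitely many cells. ∎

**Lemma 4.** *Let $F>0$, let $Z\subseteq\mathbb R^r$ be a subspace with $\dim Z<h$, and put*

$$
\varepsilon=\frac{\nu_h}{2000\,n^{1/h}F}. \tag{7}
$$

*There is a real function $g(\mathbf x)=\int e^{\mathrm i\langle\boldsymbol\xi,\mathbf x\rangle}m(d\boldsymbol\xi)$ on $\mathbb R^r$ such that*

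$$
g(\mathbf x)\ge\mathbb 1\{\|\mathbf x\boldsymbol\Sigma\|\le\varepsilon\}-\tfrac1{20},
$$

*where $m$ is a complex measure of total variation at most $2^n$, supported on $\{\boldsymbol\xi\perp Z:\|\boldsymbol\xi\|\ge F\}$.*

*Proof.* Divide the first $2hM$ coordinates into $M=\lfloor r/(2h)\rfloor$ consecutive blocks of size $2h$. Put $\tau_j=\sigma_{2hj}$ and $S=\sum_{j=1}^M\tau_j$. Monotonicity of the singular values gives $\nu_h\le2hS$.

Within the coordinates of block $j$, choose an $h$-dimensional subspace $H_j\perp Z$. If $\mathbf x_j$ is the projection of $\mathbf x$ onto $H_j$, then

$$
\|\mathbf x\boldsymbol\Sigma\|^2\ge\sum_j\tau_j^2\|\mathbf x_j\|^2. \tag{8}
$$

Define

$$
\delta=\frac1{500\,n^{1/h}},\qquad F_j^2=\frac{2F^2\tau_j}{S},\qquad u_j=\frac{\delta h}{F_j}.
$$

Let $B_j\subset H_j$ be the centered ball of radius $u_j$, and let $\varphi_j=(\mathbb 1_{2B_j}*\mathbb 1_{B_j})/\mathsf{vol}(B_j)$. This function takes values in $[0,1]$ and equals one on $B_j$. Write $\varphi_j(\mathbf x_j)=\int_{H_j}e^{\mathrm i\langle\boldsymbol\xi,\mathbf x_j\rangle}m_j(\boldsymbol\xi)\,d\boldsymbol\xi$. Then

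$$
\|m_j\|_1\le2^{h/2},\qquad \|m_j\|_\infty\le(2\pi)^{-h}\,\mathsf{vol}(2B_j),
$$

where the first bound follows from Cauchy–Schwarz and Plancherel's theorem.

Obtain $g_j$ from $\varphi_j$ by deleting the frequencies $\|\boldsymbol\xi\|<F_j$. It is real by symmetry. The unit ball of $\mathbb R^h$ has volume at most $(2\pi e/h)^{h/2}$, so

$$
\|g_j-\varphi_j\|_\infty\le(2\pi)^{-h}\Big(\frac{2\pi e}{h}\Big)^h(2u_jF_j)^h=(2e\delta)^h\le\frac1{90n}. \tag{9}
$$

We combine the blocks by a weighted majority. Call $G\subseteq\{1,\dots,M\}$ *heavy* if $\sum_{j\in G}\tau_j\ge S/2$, and define

$$
\Phi(t_1,\dots,t_M)=\sum_{G\text{ heavy}}\ \prod_{j\in G}t_j\prod_{j\notin G}(1-t_j),\qquad
g(\mathbf x)=\Phi\big(g_1(\mathbf x_1),\dots,g_M(\mathbf x_M)\big).
$$

The subspaces $H_j$ are mutually orthogonal. Every frequency in the term of $g$ indexed by $G$ is thus orthogonal to $Z$ and has squared norm at least $\sum_{j\in G}F_j^2\ge F^2$. The total variation of the resulting measure is at most $(1+2\cdot2^{h/2})^M\le4^{hM}\le2^n$.

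It remains to prove the pointwise bound. On $[0,1]^M$, $\Phi$ is the probability of an event under a product of Bernoulli measures. Changing $t_j$ by $\Delta$ changes the $j$th factor by a signed measure of total variation $2|\Delta|$. By (9),

$$
\big|g(\mathbf x)-\Phi(\varphi_1(\mathbf x_1),\dots,\varphi_M(\mathbf x_M))\big|\le\Big(1+\frac{2}{90n}\Big)^M-1<\frac1{20}.
$$

In particular, $g\ge-1/20$ everywhere.

Now suppose that $\|\mathbf x\boldsymbol\Sigma\|\le\varepsilon$. Since $\varepsilon=\delta\nu_h/(4F)\le\delta hS/(2F)$, inequality (8) gives

$$
\frac{\delta^2h^2S}{2F^2}\sum_{j:\mathbf x_j\notin B_j}\tau_j=\sum_{j:\mathbf x_j\notin B_j}\tau_j^2u_j^2\le\frac{\delta^2h^2S^2}{4F^2}.
$$

The set $\{j:\mathbf x_j\in B_j\}$ is therefore heavy. Hence $\Phi(\varphi_1(\mathbf x_1),\dots,\varphi_M(\mathbf x_M))=1$ and $g(\mathbf x)\ge19/20$. ∎

We can now prove the converse.

**Theorem 5.** *Consider any $T$-read scheme of Section 2, and any integer $1\le h\le r/2$. Fix $\mathbf V\in\mathcal U$, and let $\mathbf A=\mathbf U\boldsymbol\Sigma\mathbf V^{\mathsf T}$ with $\mathbf U\sim\mathsf H$. With probability at least $2/3$,*

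$$
\|\hat{\mathbf c}-\mathbf b\mathbf A\|^2\ge\frac{1}{\Gamma^{32}\,n^{6T/h}}\cdot\frac{\nu_h^2}{n}. \tag{10}
$$

*Consequently, $\mathcal E_T^\star$ is at least two thirds of the right-hand side.*

*Proof.* By conditioning on the shared randomness, we may assume that the scheme is deterministic. Set

$$
D=\Gamma^n,\quad \theta=\Gamma^{-6n},\quad \kappa=(n^T\Gamma)^{-n},\quad a=\sqrt{6n\ln\Gamma},\quad F=\sqrt n\,\Gamma^{15}n^{2T/h}.
$$

Then $e^{-a^2}=\theta$. Condition (5) holds because

$$
(a/F)^{n/2}<\Gamma^{-7n}n^{-Tn/h}\le\theta\kappa^{1/h}.
$$

Let $\varepsilon$ be given by (7), and define

$$
\hat{\mathbf x}=\hat{\mathbf c}\mathbf V\boldsymbol\Sigma^{-1},\qquad \mathbf x=\mathbf b\mathbf U-\hat{\mathbf x},\qquad \mathcal G=\{\|\mathbf x\boldsymbol\Sigma\|\le\varepsilon\}.
$$

We have $\|\mathbf x\boldsymbol\Sigma\|\le\|\hat{\mathbf c}-\mathbf b\mathbf A\|$, and $\varepsilon^2$ is at least the right-hand side of (10). It suffices to prove $\mathbb P(\mathcal G)\le1/3$.

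*Step 1: Replace the reads.* We first use the standard orthogonalization of adaptive queries; see, e.g., [15]. Subtract from $\mathbf v_t$ its projection onto the span of the earlier vectors applied to the same array. The response to that projection is already known. Normalize the remainder. By Gaussian rotational invariance, its noise is standard Gaussian conditionally on the past. The scheme can therefore be simulated with reads

$$
\mathbf y_t=\mathbf v_t\mathbf W_{j_t}+\mathbf z_t,\qquad \|\mathbf v_t\|=1,
$$

where the $\mathbf z_t$ are independent standard Gaussian vectors. When the remainder is zero, the simulation makes an arbitrary read and ignores it.

Since $\mathbb E\|\mathbf y_t\|^2\le n^2s+n\le w^2$, the responses lie in

$$
\mathcal Y=[-4w\sqrt T,\,4w\sqrt T]^{nT}
$$

except with probability $1/16$. Also, $\kappa\,\mathsf{vol}(\mathcal Y)\le(8/3000)^{nT}\le1/20$.

Now replace every read by the channel of Lemma 2, and denote the new law by $\tilde{\mathbb P}$. Coupling the reads successively gives

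$$
\mathbb P(\mathcal G)\le\tfrac1{16}+\tfrac1{10}+\tilde{\mathbb P}(\mathcal G,\ \mathbf y\in\mathcal Y). \tag{11}
$$

*Step 2: Bound the dimension of the likelihoods.* Under $\tilde{\mathbb P}$, the density of the responses is

$$
q_{\mathbf U}(\mathbf y\mid\mathbf b)=\prod_{t=1}^Tp_{\mathbf W_{j_t}}(\mathbf y_t\mid\mathbf v_t).
$$

For fixed $\mathbf y$, the choices $j_t$ and $\mathbf v_t$ are functions of $\mathbf b$ alone. Let $\mathcal S_{\mathbf y}$ be the complex span of the functions

$$
\mathbf b\longmapsto\prod_{t=1}^T\mathbb 1\{j_t=i_t\}\,P_t(\mathbf v_t),\qquad i_t\in\{1,\dots,J\},\quad P_t\in\mathcal P .
$$

This space does not depend on $\mathbf U$, and it contains $q_{\mathbf U}(\mathbf y\mid\cdot)$ for every $\mathbf U$. By (4), its dimension is at most $(Jd)^T\le D$.

Put $q_{\mathbf U}(\mathbf y)=\mathbb E_{\mathbf b}\,q_{\mathbf U}(\mathbf y\mid\mathbf b)$. The posterior density of $\mathbf b$ given $(\mathbf U,\mathbf y)$, relative to its Gaussian prior, is

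$$
f_{\mathbf U,\mathbf y}=q_{\mathbf U}(\mathbf y\mid\cdot)/q_{\mathbf U}(\mathbf y)\in\mathcal S_{\mathbf y}.
$$

We set it to zero if the denominator vanishes. From now on, norms and inner products of functions of $\mathbf b$ are taken in $L^2$ of the Gaussian prior.

Define $\mu_{\mathbf y}(d\mathbf U)=q_{\mathbf U}(\mathbf y)\,\mathsf H(d\mathbf U)$. The joint law of $(\mathbf U,\mathbf y)$ is $\mu_{\mathbf y}(d\mathbf U)\,d\mathbf y$. Property 3 of Lemma 2 gives $\mu_{\mathbf y}\le\mathsf H$. Moreover,

$$
q_{\mathbf U}(\mathbf y)\|f_{\mathbf U,\mathbf y}\|^2\le\sup_{\mathbf b}q_{\mathbf U}(\mathbf y\mid\mathbf b)\le\prod_{t=1}^T\sum_{j=1}^J\sup_{\mathbf v}p_{\mathbf W_j}(\mathbf y_t\mid\mathbf v).
$$

Property 4 of Lemma 2 now gives

$$
\iint\|f_{\mathbf U,\mathbf y}\|^2\,\mu_{\mathbf y}(d\mathbf U)\,d\mathbf y\le D. \tag{12}
$$

*Step 3: Bound the high frequencies of the error.* Fix $\mathbf y$ and apply Lemma 3 to $\mu_{\mathbf y}$. Take a cell $\mathcal C$, its subspace $Z$, and a vector $\boldsymbol\xi\perp Z$ with $\|\boldsymbol\xi\|\ge F$. Put

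$$
\chi_{\mathbf U}(\mathbf b)=e^{\mathrm i\langle\boldsymbol\xi,\mathbf b\mathbf U\rangle}.
$$

Let $\Pi$ be the orthogonal projection onto $e^{\mathrm i\langle\boldsymbol\xi,\hat{\mathbf x}(\cdot,\mathbf y)\rangle}\mathcal S_{\mathbf y}$. It does not depend on $\mathbf U$ and has rank at most $D$. Since $f_{\mathbf U,\mathbf y}$ is real and belongs to $\mathcal S_{\mathbf y}$,

$$
\Big|\tilde{\mathbb E}\big[e^{\mathrm i\langle\boldsymbol\xi,\mathbf x\rangle}\mid\mathbf U,\mathbf y\big]\Big|
=\big|\langle\chi_{\mathbf U},\,e^{\mathrm i\langle\boldsymbol\xi,\hat{\mathbf x}\rangle}f_{\mathbf U,\mathbf y}\rangle\big|
\le\|\Pi\chi_{\mathbf U}\|\,\|f_{\mathbf U,\mathbf y}\|. \tag{13}
$$

Draw $\mathbf U$ and $\mathbf U'$ independently from the normalized restriction of $\mu_{\mathbf y}$ to $\mathcal C$. Let $\mathcal K$ be the average of the rank-one projections onto $\chi_{\mathbf U}$. The Gaussian characteristic function and (6) bound its Hilbert–Schmidt norm:

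$$
\|\mathcal K\|_{\mathrm{HS}}^2=\mathbb E|\langle\chi_{\mathbf U},\chi_{\mathbf U'}\rangle|^2
=\mathbb E\,e^{-\|\boldsymbol\xi\mathbf U^{\mathsf T}-\boldsymbol\xi\mathbf U'^{\mathsf T}\|^2}\le\theta+e^{-a^2}=2\theta .
$$

Consequently,

$$
\mathbb E\|\Pi\chi_{\mathbf U}\|^2=\mathsf{Tr}(\Pi\mathcal K)\le\|\Pi\|_{\mathrm{HS}}\|\mathcal K\|_{\mathrm{HS}}\le\sqrt{2D\theta}.
$$

Integrating (13) and applying Cauchy–Schwarz yields

$$
\left|\int_{\mathcal C}\tilde{\mathbb E}\big[e^{\mathrm i\langle\boldsymbol\xi,\mathbf x\rangle}\mid\mathbf U,\mathbf y\big]\,d\mu_{\mathbf y}\right|
\le(2D\theta)^{1/4}\left(\mu_{\mathbf y}(\mathcal C)\int_{\mathcal C}\|f_{\mathbf U,\mathbf y}\|^2\,d\mu_{\mathbf y}\right)^{1/2}. \tag{14}
$$

*Step 4: Apply the test function.* On each cell, use the function $g$ of Lemma 4 for that cell's subspace. Then $\mathbb 1_{\mathcal G}\le g(\mathbf x)+1/20$, and (14) applies to every frequency of $g$. Sum over the cells using Cauchy–Schwarz, and add the omitted mass. This gives

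$$
\int\tilde{\mathbb P}(\mathcal G\mid\mathbf U,\mathbf y)\,d\mu_{\mathbf y}
\le\kappa+\frac{\mu_{\mathbf y}(\mathcal U)}{20}
+2^n(2D\theta)^{1/4}\left(\mu_{\mathbf y}(\mathcal U)\int\|f_{\mathbf U,\mathbf y}\|^2\,d\mu_{\mathbf y}\right)^{1/2}.
$$

The cells no longer appear, so they need not be chosen measurably in $\mathbf y$. Integrate over $\mathcal Y$, using Cauchy–Schwarz and (12):

$$
\tilde{\mathbb P}(\mathcal G,\ \mathbf y\in\mathcal Y)\le\frac1{20}+\frac1{20}+2^n(2D\theta)^{1/4}\sqrt D
=\frac1{10}+2^{n+1/4}\Gamma^{-3n/4}\le\frac3{20}.
$$

By (11), $\mathbb P(\mathcal G)\le\frac1{16}+\frac1{10}+\frac3{20}<\frac13$. ∎

Combining the two theorems determines the optimal order.

**Corollary 6.** *Let $h=\lceil\ln n\rceil$, and suppose that $\nu_h\ge\beta\|\mathbf A\|_*$ for some $\beta>0$. In the model of Section 2, for every $T\ge2$,*

$$
\frac{2\beta^2}{3\,\Gamma^{33}}\cdot\frac{\|\mathbf A\|_*^2}{n}\ \le\ \mathcal E_T^\star\ \le\ 2\Big(1+\frac1s\Big)^2\frac{\|\mathbf A\|_*^2}{n}.
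$$

*In particular, $\mathcal E_T^\star=\Theta(\|\mathbf A\|_*^2/n)$ when $T$, $s$ and $\beta$ are fixed.*

*Proof.* The hypothesis implies $2h\le r$. Also, $n^{6T/h}\le e^{6T}\le\Gamma$. Apply Theorems 1 and 5. ∎

The upper bound uses the budget of one crossbar, whereas the lower bound permits $2^n$ crossbars. Under the assumptions of Corollary 6, this additional hardware cannot improve the order when the number of reads is fixed. For fixed $s$ and $\beta$, gaining any fixed positive power of $n$ requires $T=\Omega(\log n/\log\log n)$ reads.

## 5. Asymptotic Analysis for Particular Singular-Value Profiles

### 5.1. Asymptotic error analysis

We first consider the harmonic profile studied in [1].

**Proposition 7.** *Fix $s>0$, $T\ge2$ and $\alpha\in(0,1]$. If $\sigma_i=\lambda/i$ and $r=\Theta(n^\alpha)$, then, in the model of Section 2,*

$$
\mathcal E_T^\star=\Theta\Big(\frac{\lambda^2\ln^2n}{n}\Big).
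$$

*For $\lambda=\Theta(n)$, the optimal error is $\Theta(n\ln^2n)$.*

*Proof.* With $h=\lceil\ln n\rceil$, integral comparison gives

$$
\lambda\ln\frac{r}{2h}\le\nu_h\le\|\mathbf A\|_*\le\lambda(1+\ln r).
$$

Both outer expressions equal $(\alpha+o(1))\lambda\ln n$. The claim follows from Corollary 6. ∎

The scaling $\lambda=\Theta(n)$ is the largest permitted in [1], where it gives the bound $\mathcal O(\max\{n^{3/2},n^{2-\alpha}\})$. Rescaling lowers this to $\mathcal O(n\ln^2n)$. Proposition 7 shows that no code with a fixed number of reads can remove even the logarithmic factors.

Next, we show that the leading singular values cannot in general be included in the converse. For $\sigma_1=\dots=\sigma_r=1$ and $r\le n/2$, equation (3) shows that the two-step scheme has error $\Theta(r^2/n)$.

**Proposition 8.** *Fix $s>0$ and $T\ge3$. There are constants $c,C>0$ such that, for $\sigma_1=\dots=\sigma_r=1$ and $2\le r\le n/5$,*

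$$
c\,n^{-24T/r}\,\frac{r^2}{n}\ \le\ \mathcal E_T^\star\ \le\ C\,n^{-1/(4r)}\,\frac{r^2}{n}.
$$

*The upper bound also holds for $r=1$ and $n\ge5$.*

*Proof.* For the lower bound, take $h=\lceil r/4\rceil$ in Theorem 5. Then $h\le r/2$ and $\nu_h\ge r/4$.

For the upper bound, put $\delta=3n^{-1/(8r)}$. If $\delta>1$, Theorem 1 suffices. Otherwise, we store a coarse description digitally and treat the residual by (2).

Program one row of $n$ memristors with symbols from $\lceil n^{1/4}\rceil$ equally spaced levels spanning $[-\sqrt{ns/2},\sqrt{ns/2}]$. This uses at most half of the magnitude budget. One read, followed by rounding, recovers one of at least $n^{n/4}$ messages. Its failure probability is at most $2ne^{-s\sqrt n/4}$.

By the usual volume bound, the operator-norm unit ball of $n\times r$ matrices contains a $\delta$-net of size at most $(3/\delta)^{nr}$. Since $(3/\delta)^{2nr}=n^{n/4}$, the message can specify net points $\hat{\mathbf U}$ and $\hat{\mathbf V}$ for both factors. The residual $\mathbf A-\hat{\mathbf U}\hat{\mathbf V}^{\mathsf T}$ has rank at most $2r$ and operator norm at most $2\delta$. Its nuclear norm is thus at most $4r\delta$.

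Apply (2) to the residual, with inner dimension $2r$ and the fixed gain $\gamma^2=n^2s/(16r\delta)$. This uses at most the other half of the magnitude budget. The reader adds $\mathbf b\hat{\mathbf U}\hat{\mathbf V}^{\mathsf T}$ digitally. In total, the scheme uses three reads and $n+4nr\le n^2$ memristors.

By (3), the analog error is $\mathcal O(r^2\delta^2/n)$. Failures of the digital read contribute $\mathcal O(n^2e^{-s\sqrt n/4})$, which is negligible in comparison. ∎

Corollary 6 covers the remaining ranks $r>n/5$. Hence, for equal singular values, fixed SNR and fixed $T\ge3$, the gain from coding over the two-step scheme is bounded if and only if $r=\Omega(\log n)$.

### 5.2. An example with many reads

The constant in Theorem 5 must decrease at least exponentially with $T$ when $2^n$ crossbars are allowed. To see this, let $\mathbf A$ be orthogonal, so that $\|\mathbf A\|_*^2/n=n$.

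Divide the input coordinates into four nearly equal groups, and choose a $1/2$-net of the unit sphere of each group. There are at most $4\cdot5^{\lceil n/4\rceil}<2^n$ net points for large $n$. For each point $\mathbf u$, store $n\sqrt s\,\mathbf u\mathbf A$ as one row of its own array. A read then returns $\mathbf u\mathbf A$ with mean squared error $1/(ns)$. One further array stores $\sqrt{ns}\,\mathbf A$.

Approximating each group of $\mathbf b$ by a scaled net point leaves a residual of at most half the norm. After $\ell$ repetitions, $\mathbf b$ is a combination of $4\ell$ net points, with nonnegative coefficients summing to at most $4\|\mathbf b\|$, plus a residual of norm at most $2^{-\ell}\|\mathbf b\|$. Read the arrays for those points, and apply the last array to the residual. This gives

$$
\mathcal E_{4\ell+1}^\star\le\frac{16+4^{-\ell}n}{s}.
$$

In this example, $\mathcal O(\log n)$ reads give a polynomial gain, while Corollary 6 shows that $\Omega(\log n/\log\log n)$ reads are necessary. It remains open whether polylogarithmically many reads can give such a gain at ranks $n^\alpha$, $0<\alpha<1$, when only $n^2$ memristors are available.
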